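# The Ridgelet Limit of Shallow Learning without Representability

Claude

*Autonomous unpublished manuscript*

*Tanh networks on spheres with Gaussian or Student hidden laws*

## Chapter 1. Introduction

Sonoda [1] studies the minimizer of the population free energy of an infinitely wide tanh network, with amplitude weight decay $\lambda$, temperature $\beta$ and a fixed reference law $\nu_0$ for the hidden parameters. Its mean amplitude tends to the canonical ridgelet transform of the target along every schedule with $\lambda\to0$ and $\lambda/\beta\to0$. The hypothesis is (R): the target has a coefficient in $L^2(\nu_0)$. For inputs on the circle and Gaussian $\nu_0$, (R) forces the target to be $C^\infty$ [1, Theorem 600]. We ask what learning tends to when (R) fails.

We take inputs uniform on $S^d$, and we let $\nu_0$ be an isotropic Gaussian law or a Student law with tail index $\alpha>0$. The canonical ridgelet transform then extends to an injective integral transform $R$ on all of $L^2$ (Theorem 9). Convergence is understood on bounded sets of hidden parameters.

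With a frozen hidden layer, ridge regression tends to $Rf$ for every $f$. With a trained hidden layer at fixed temperature, the network still tends to $f$ and the hidden marginal tends to $\nu_0$. Yet the coefficient need not tend to $Rf$.

1. **Barron targets (Theorem 13).** In every dimension and along every schedule, learning tends to $Rf$ for all $f$ in the Barron class of $\nu_0$. This class contains $H^s$ for $s>(d+3)/2$ in the Gaussian case, and for $s>(d+1)/2$ in the Student case.
2. **Student law on the circle (Theorem 21).** For $0<s<1$, learning tends to $Rf$ for all $f\in C^s$ if and only if $\beta\lambda^{(1+\alpha-3s)/(2+\alpha)}\to\infty$. At fixed temperature the critical Hölder exponent is $\min\{1,(1+\alpha)/3\}$, whereas (R) means $f\in H^{1+\alpha/2}$.
3. **Gaussian law on the circle (Theorem 22).** For $0<s<1$, the critical temperature is $\lambda^{-1}\log^{-6-3s}(1/\lambda)$, up to a factor $(\log\log(1/\lambda))^2$. Far below it, and so at every fixed temperature, a Baire-generic $f$ in the unit ball of $C^s$ has $R(f+h)$ as a subsequential limit for *every* odd $h\in L^2$.
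4. **A jump is erased (Theorem 25).** For $d\ge2$, a Student law, fixed temperature and a Barron function $f_0$, learning the target $f_0+A\operatorname{sgn}(x_1)$ tends to $Rf_0$.

We do not determine the critical exponent at fixed temperature for the Gaussian law. On the circle our results place it in $[1,2]$.

**Earlier work.** The ridgelet transform is due to Murata [2] and Candès [3]. Sonoda, Ishikawa and Ikeda [4] obtain it as a limit of ridge regression with frozen hidden parameters. The free energy comes from [5], and Theorem 5 is a form of the convex analysis in [6, 7]. The learned-kernel viewpoint appears in [8, 9]. Risk and entropy bounds for regularized minimizers are given in [10, 11]. We know of no result that identifies the ridgelet limit of a trained hidden layer without (R).

Barron classes and their relation to kernel spaces are treated in [12–14]. Singular parts in entropy minimization go back to [15]. Our cubic exponent count resembles the one behind Onsager's exponent $1/3$ [16], and the three-wave resonance in Theorem 19 is modelled on Eyink's example [17].

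## Chapter 2. Setting

This chapter fixes the network and the two hidden laws, recalls the structure of the minimizer, and states the dual problem. Constants $c,C>0$ may change from line to line and never depend on $(\lambda,\beta)$. The classical facts (F1)–(F5) are stated in Chapter 7.

### 2.1 Free energy and its minimizer

**Definition 1.** Let $P$ be the uniform probability on $S^d\subset\mathbb R^{d+1}$, $d\ge1$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. For $z=(w,b)\in\mathbb R^{d+2}$ put $r=|w|$ and $\varphi_z(x)=\tanh(w\cdot x-b)$. The *hidden law* is $\nu_0\propto e^{-V}dz$, with one of
$$\text{(G)}\quad V=\frac{|z|^2}{2\sigma^2},\qquad\qquad (\mathrm T_\alpha)\quad V=\frac{d+2+\alpha}{2}\log(1+|z|^2).$$
For a finite signed measure $\gamma$, of total mass $\|\gamma\|_{\mathcal M}$, and for $g\in L^2(P)$, put
$$S\gamma=\int\varphi_z\,\gamma(dz),\qquad S^*g(z)=\langle\varphi_z,g\rangle,\qquad Kg=S\big((S^*g)\nu_0\big).$$

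**Definition 2.** Let $f\in L^2(P)$, $\lambda,\beta>0$, $\kappa=\lambda/\beta$ and $\mu_U=\mathcal N(0,1/\kappa)\otimes\nu_0$. The *free energy* of a law $\rho$ of $(a,z)$ is
$$\mathcal F(\rho)=\tfrac12\|F_\rho-f\|^2+\beta\,\mathrm{KL}(\rho\|\mu_U),\qquad F_\rho=\int a\varphi_z\,d\rho .$$
For a bounded function $m$ put $q(m)=\int e^{\kappa m^2/2}d\nu_0$ and $\nu[m]=q(m)^{-1}e^{\kappa m^2/2}\nu_0$.

**Theorem 3** ([1, Theorems 213, 217, 225–231, 387, 391, 396, 757]). *The law $\rho_{\nu,u}=\nu(dz)\,\mathcal N(u(z),1/\kappa)(da)$, $u\in L^2(\nu)$, realizes $S(u\nu)$, and*
$$\mathrm{KL}(\rho_{\nu,u}\|\mu_U)=\mathrm{KL}(\nu\|\nu_0)+\tfrac\kappa2\|u\|^2_{L^2(\nu)}.$$
*The free energy has a unique minimizer $\rho^*$. With $F^*=F_{\rho^*}$, $g^*=(f-F^*)/\lambda$, $m^*=S^*g^*$ and $\nu^*=\nu[m^*]$, one has $\rho^*=\rho_{\nu^*,m^*}$. The minimum satisfies*
$$\mathcal F^*=\tfrac12\|F^*-f\|^2+\tfrac\lambda2E+\beta\,\mathrm{KL}(\nu^*\|\nu_0)\le\tfrac\lambda2Q,\tag{1}$$
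*where $E=\|m^*\|^2_{L^2(\nu^*)}$ and $Q=\langle f,(K+\lambda)^{-1}f\rangle$.*

**Definition 4.** A *schedule* is a sequence of pairs $(\lambda,\beta)$ with $\lambda\to0$ and $\kappa\to0$, the law $\nu_0$ being fixed. *Learning tends to $u$* if, on every bounded set of hidden parameters, $m^*\to u$ uniformly and the coefficient measure $m^*\nu^*$ tends to $u\nu_0$ in total variation.

### 2.2 The dual problem

**Theorem 5.** *Put $\mathcal J(g)=\langle f,g\rangle-\frac\lambda2\|g\|^2-\kappa^{-1}\log q(S^*g)$. For $g\in L^2(P)$ and $m=S^*g$,*
$$\mathcal F^*-\lambda\mathcal J(g)=\tfrac{\lambda^2}2\|g^*-g\|^2+\tfrac\lambda2\|m^*-m\|^2_{L^2(\nu^*)}+\beta\,\mathrm{KL}(\nu^*\|\nu[m]).\tag{2}$$
*Thus $g^*$ maximizes $\mathcal J$. It depends continuously on $f$, and it is the only solution of*
$$f=\lambda g+S(m\,\nu[m]),\qquad m=S^*g.\tag{3}$$

*Proof.* Expand the squares in (2). The identity follows from (1), from $\int m^*m\,d\nu^*=\langle F^*,g\rangle$, and from
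$$\mathrm{KL}(\nu^*\|\nu[m])=\mathrm{KL}(\nu^*\|\nu_0)-\tfrac\kappa2\int m^2d\nu^*+\log q(m).$$
The functional $\mathcal J$ is $\lambda$-strongly concave and (3) is its critical point equation. This gives uniqueness and shows that $f\mapsto g^*$ is $\lambda^{-1}$-Lipschitz. □

## Chapter 3. The ridgelet transform of an arbitrary target

The eigenvalues of $K$ decay subexponentially, while each neuron has exponentially decaying harmonics. Hence $K^{-1}\varphi_z$ exists and serves as a dual ridgelet.

**Definition 6.** Let $P_k$ be the projection onto the spherical harmonics of degree $k$. By (F1), each such harmonic $Y$ satisfies $S^*Y(z)=h_k(r,b)Y(w/r)$ for a function $h_k$ independent of $Y$. Therefore $K=\sum_k\mu_kP_k$ with $\mu_k=\int h_k^2\,d\nu_0$. The Fourier transform of $\frac12\operatorname{sech}^2$ is denoted by
$$H(\xi)=\frac{\pi\xi/2}{\sinh(\pi\xi/2)}.$$

**Theorem 7.** *For both hidden laws, $\mu_k\ge ce^{-Ck^{2/3}}$ for all $k$. For large $k$,*
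$$\int_{|z|\le8k}h_k^2\,dz\ge ck.\tag{4}$$
*In particular, $\mu_k\ge c(1+k)^{-d-1-\alpha}$ under $(\mathrm T_\alpha)$.*

*Proof.* Step 1: let $k\ge1$, $\tau=(d-1)/2$ and $\mu=k+\tau$. By (F1), the Fourier transform of $h_k(r,\cdot)$ at $\xi>0$ has modulus
$$c\,|J_\mu(r\xi)|\,(r\xi)^{-\tau}/\sinh(\pi\xi/2).$$
Hence $h_k\not\equiv0$. Also $h_0\not\equiv0$, so every $\mu_k$ is positive. Plancherel's identity, restricted to $2\mu\le r\xi\le3\mu$, and (F2) give for large $k$
$$\int h_k(r,b)^2\,db\ge c\,r^{-1}k^{1-d}e^{-Ck/r}.\tag{5}$$

Step 2: let $r\ge1$ and $|b|\ge3r$. Inside the ellipse with foci $\pm1$ and major semi-axis $2$,
$$|\tanh(rt-b)+\operatorname{sgn}b|\le Ce^{-2(|b|-2r)}.$$
By (F3), $|h_k|\le C3^{-k}e^{-2(|b|-2r)}$. So for $k^{1/3}\le r\le2k$ and large $k$, (5) remains true when the integral is restricted to $|b|\le3r$.

Step 3: integrate over $k^{1/3}\le r\le2k^{1/3}$, where both densities are at least $ce^{-Ck^{2/3}}$, to get the first claim. Integrate over $k\le r\le2k$ to get (4). □

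**Definition 8.** The *dual ridgelet* is $\psi_z=\sum_k\mu_k^{-1}P_k\varphi_z$. The *ridgelet transform* of $f\in L^2(P)$ is $Rf(z)=\langle\psi_z,f\rangle$.

**Theorem 9.** *For each bounded set $B$, $\sup_B|Rf|\le C_B\|f\|$. The map $R$ is injective and $RK=S^*$. Under (R), $Rf$ is the canonical ridgelet transform of [1]. For every $f\in L^2(P)$, $S^*(K+\lambda)^{-1}f\to Rf$ locally uniformly as $\lambda\to0$.*

*Proof.* By (F3), $\|P_k\varphi_z\|\le C_Be^{-c_Bk}$ on $B$. By Theorem 7, the series for $\psi_z$ converges uniformly on $B$, and $K\psi_z=\varphi_z$. The expansion
$$Rf=\sum_k\mu_k^{-1}h_k(r,b)\,P_kf(w/r)$$
shows injectivity. Under (R) it is the expansion of the minimum-norm representer [1, Theorem 584]. Finally, $S^*(K+\lambda)^{-1}f=RK(K+\lambda)^{-1}f$, and $K(K+\lambda)^{-1}f\to f$. □

## Chapter 4. Convergence for Barron targets

The effect of training the hidden layer is contained in one signed measure. We bound its mass in two ways and apply the first bound to Barron targets.

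### 4.1 The defect measure

**Theorem 10.** *Put $D=m^*(\nu^*-\nu_0)$. Then*
$$Kg^*=F^*-SD,\qquad m^*=R(F^*-SD).\tag{6}$$
*Along every schedule $\mathcal F^*\to0$, so learning tends to $Rf$ whenever $\|D\|_{\mathcal M}\to0$. Moreover, with $m_\lambda=S^*(K+\lambda)^{-1}f$ and $X=\kappa m_\lambda^2/2$,*
$$\|D\|_{\mathcal M}\le\sqrt2\,\mathcal F^*/\sqrt{\lambda\beta},\tag{7}$$
$$\|D\|_{\mathcal M}^2\le4Q\int(e^X-1-X)\,d\nu_0.\tag{8}$$

*Proof.* Step 1: (6) follows from $m^*\nu^*=m^*\nu_0+D$ and $RK=S^*$. Since all $\mu_k>0$, we have $\lambda Q\to0$. By (1), $\mathcal F^*\to0$ and $F^*\to f$. The criterion for convergence follows from $\|SD\|\le\|D\|_{\mathcal M}$.

Step 2: the density $W=d\nu^*/d\nu_0$ is an increasing function of $m^{*2}$, so $\int m^{*2}d\nu_0\le E$. Write $W-1=(\sqrt W-1)(\sqrt W+1)$. Cauchy–Schwarz and (F5) give
$$\|D\|_{\mathcal M}^2\le4E\min\{\mathrm{KL}(\nu^*\|\nu_0),\mathrm{KL}(\nu_0\|\nu^*)\}.$$
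With (1) and the arithmetic–geometric mean inequality, this gives (7).

Step 3: we have
$$\mathcal J(g)=\langle f,g\rangle-\tfrac12\langle(K+\lambda)g,g\rangle-\kappa^{-1}\mathrm{KL}(\nu_0\|\nu[S^*g]).$$
The first two terms are maximized by $(K+\lambda)^{-1}f$, and the whole expression by $g^*$. Hence
$$\mathrm{KL}(\nu_0\|\nu^*)\le\mathrm{KL}(\nu_0\|\nu[m_\lambda])=\log\int e^Xd\nu_0-\int X\,d\nu_0 .$$
Since $\log t\le t-1$ and $E\le Q$, (8) follows. □

### 4.2 The Barron class

**Definition 11.** The *Barron class* $\mathcal B$ of $\nu_0$ consists of the functions $S\gamma$ with $\int\sqrt{1+V}\,d|\gamma|<\infty$. Under (G) this is the usual condition $\int(1+|z|)\,d|\gamma|<\infty$.

**Theorem 12.** *(a) $H^s(S^d)\subset\mathcal B$ for $s>(d+3)/2$ under (G), and for $s>(d+1)/2$ under $(\mathrm T_\alpha)$.*

*(b) If $f\in\mathcal B$, there are laws $\rho$ with $F_\rho=f$ and $\mathrm{KL}(\rho\|\mu_U)=o(\sqrt\kappa)$ as $\kappa\to0$.*

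*Proof.* Step 1: each spherical harmonic lies in the range of $K$, hence in $\mathcal B$. For a large dyadic $n$ let $f_n=\sum_{n\le k<2n}P_kf$. By (4), the kernel operator of the uniform law on $\{|z|\le16n\}$ has eigenvalues at least $cn^{-d-1}$ in these degrees. So $f_n=S\gamma_n$, where $\gamma_n$ is supported in that ball and
$$\|\gamma_n\|_{\mathcal M}\le Cn^{(d+1)/2}\|f_n\|.$$
Summing over $n$ gives (a).

Step 2: let $\chi$ be the Schwartz function on $\mathbb R^{d+2}$ with $\hat\chi(\xi)=\operatorname{sech}(\pi|\xi|/(2\sqrt2))$. For $x\in S^d$, the image of $\chi(y)dy$ under $y\mapsto y\cdot(x,-1)$ has Fourier transform $\operatorname{sech}(\pi\xi/2)=H(2\xi)/H(\xi)$. Convolution with this image therefore turns $\tanh t$ into $\tanh(t/2)$. Thus
$$\varphi_z=\int\varphi_{2z+y}\,\chi(y)\,dy .$$
If $f=S\gamma\in\mathcal B$, it follows that $f=S(p\,dz)$ with $p=\int\chi(\cdot-2z)\gamma(dz)$. The function $p$ is bounded and $\int|p|\sqrt{1+V}\,dz<\infty$. Writing $p\,dz=v\nu_0$, we get
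$$\int|v|\sqrt{\log(e+|v|)}\,d\nu_0<\infty .$$

Step 3: put $t=\sqrt\kappa|v|$ and
$$I=\int_{t\le1}t^2\,d\nu_0+\int_{t>1}t\sqrt{\log(e+t)}\,d\nu_0 .$$
By dominated convergence, $I=o(\sqrt\kappa)$. Let $\tau=\mathbf 1_{t>1}\,t/\sqrt{\log(e+t)}$ and $\bar\tau=\int\tau\,d\nu_0\le I$. Define
$$\nu=\frac{1+\tau}{1+\bar\tau}\,\nu_0,\qquad u=\frac{1+\bar\tau}{1+\tau}\,v .$$
Then $S(u\nu)=f$ and $\kappa\|u\|^2_{L^2(\nu)}\le(1+I)I$. Also $\mathrm{KL}(\nu\|\nu_0)\le\int(1+\tau)\log(1+\tau)\,d\nu_0\le CI$. Take $\rho=\rho_{\nu,u}$. □

**Theorem 13.** *Let $d\ge1$ and assume (G) or $(\mathrm T_\alpha)$. If $f\in\mathcal B$, learning tends to $Rf$ along every schedule. Along a schedule with $\liminf\lambda\beta>0$, learning tends to $Rf$ for every $f\in L^2(P)$.*

*Proof.* In the first case Theorem 12 gives $\mathcal F^*=o(\beta\sqrt\kappa)=o(\sqrt{\lambda\beta})$. In the second case the same follows from $\mathcal F^*\to0$. Apply (7). □

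## Chapter 5. The critical temperature on the circle

Here $d=1$ and $0<s<1$. Sufficiency comes from (8). For necessity we read (3) backwards: we choose $g$, which determines the target, and then apply Baire's theorem.

### 5.1 Estimates for the harmonics of a neuron

**Definition 14.** Write $x=(\cos\theta,\sin\theta)$ and $w=r(\cos\phi,\sin\phi)$, so that $S^*e^{ik\theta}=h_{|k|}e^{ik\phi}$. For $k\ge1$ put $\tilde h_k=\frac{\pi k}2h_k$. A function $h$ is *odd* if $h(-x)=-h(x)$.

Let $[\cdot]_s$ be the Hölder seminorm. The ball $\mathcal C_s=\{f:\|f\|_\infty\le1,\ [f]_s\le1\}$ is complete in the uniform metric. A property is *generic* if it holds on a dense $G_\delta$ subset of this space.

With $\ell=\log(1/\lambda)$, the *critical temperature* is
$$\beta_c=\lambda^{-(1+\alpha-3s)/(2+\alpha)}\ \text{ under }(\mathrm T_\alpha),\qquad\beta_c=\lambda^{-1}\ell^{-6-3s}\ \text{ under (G)}.$$

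**Theorem 15.** *(a) For $j,k\ge1$, $\|\partial_\theta^j\varphi_z\|_{L^1}\le C_j(1+r)^{j-1}$ and $|\tilde h_k|\le\min\{1,Ce^{-ck/(1+r)}\}$.*

*(b) If $g$ has spectrum in $|k|\ge n$, then for $j\ge0$ and $1\le p\le\infty$,*
$$\|S^*g\|_{L^p(d\phi)}\le C_j\,n^{-1}\big((1+r)/n\big)^j\|g\|_{L^p}.$$

*(c) The sequence $\mu_k$ is nonincreasing. Under $(\mathrm T_\alpha)$, $\mu_k\asymp(1+k)^{-2-\alpha}$. Under (G), $\mu_k\le Ce^{-ck^{2/3}}$.*

*(d) Put $y=\sqrt{(r^2-b^2)_+}/n$, and write $b=r\cos\omega$, $0<\omega<\pi$, when $y>0$. Fix $k$ and $M$, and let $j=n$ or $j=2n+k$. As $n\to\infty$, uniformly on $|z|\le Mn$,*
$$\tilde h_j=\sin(j\omega)\,H\big(j/(ny)\big)+o(1),$$
*where the main term is $0$ when $y=0$.*

*Proof.* Step 1: take $\phi=0$. On each line $\operatorname{Im}\theta=t$ with $|t|\le c/(1+r)$,
$$|\partial_\theta\varphi_z|\le C\big(1+r|\sin\operatorname{Re}\theta|\big)\operatorname{sech}^2(r\cos\operatorname{Re}\theta-b).$$
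The right side has integral at most $C$ over a period. Cauchy's formula and a shift of the contour give the derivative bounds and the exponential bound in (a). Integration by parts gives
$$\tilde h_j=\frac12\int_{-r-b}^{r-b}\operatorname{sech}^2(t)\,\sin\Big(j\arccos\frac{b+t}r\Big)dt,\tag{9}$$
so $|\tilde h_j|\le1$.

Step 2: in the variable $\phi$, $S^*g$ is the convolution of $g$ with $\tanh(r\cos\theta-b)$. We may subtract from the latter any trigonometric polynomial of degree less than $n$. Then (a), Jackson's theorem and Young's inequality give (b).

Step 3: under (G) the kernel of $K$ is $\sum_ja_j^2\cos^{2j}(\theta/2)$ with real $a_j$ [1, Theorem 589]. The Fourier coefficients $4^{-j}\binom{2j}{j+k}$ of $\cos^{2j}(\theta/2)$ are nonincreasing in $k\ge0$. The Student law is a scale mixture of Gaussian laws, so $\mu_k$ is nonincreasing in both cases. The bounds in (c) follow from (a) and Theorem 7, since
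$$\int e^{-ck/(1+r)}d\nu_0\le\begin{cases}Ck^{-\alpha}&\text{under }(\mathrm T_\alpha),\\ Ce^{-c'k^{2/3}}&\text{under (G)}.\end{cases}\tag{10}$$

Step 4: where $y\ge\varepsilon$, the arccosine in (9) equals $\omega-t/(ny)+O(t^2/n^2)$ for bounded $t$. This gives (d) uniformly there. For small $y$ use
$$|\partial_\theta^2\varphi_z|\le(r+2r^2\sin^2\theta)\operatorname{sech}^2(r\cos\theta-b).$$
The first term has integral $O(\sqrt r)$. The second has integral
$$4\int\sqrt{(r^2-(b+t)^2)_+}\,\operatorname{sech}^2t\,dt=O(ny+\sqrt r).$$
Hence $|\tilde h_j|\le C(y+\sqrt r/n)$. The main term in (d) is also $O(y)$. Let $\varepsilon\to0$. □

### 5.2 Above the critical temperature

**Theorem 16.** *Let $f\in C^s$. Learning tends to $Rf$ if $\beta/\beta_c\to\infty$ under $(\mathrm T_\alpha)$, or if $\beta/(\beta_c\log^2\ell)\to\infty$ under (G).*

*Proof.* Step 1: write $f=\sum_nf_n$ over dyadic $n$ as in (F4), and put $g_n=(K+\lambda)^{-1}f_n$. Since $\mu_k$ is monotone, Abel summation and the bounds on partial sums in (F4) give
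$$\|g_n\|_{L^4}\le\frac{Cn^{-s}}{\mu_{2n}+\lambda},\qquad\|g_n\|_\infty\le\frac{Cn^{-s}\log(2n)}{\mu_{2n}+\lambda}.$$

Step 2: assume $(\mathrm T_\alpha)$ and put $N=\lambda^{-1/(2+\alpha)}$. Then $(\mu_{2n}+\lambda)^{-1}\le C\min(n,N)^{2+\alpha}$, and
$$\beta_c/\beta=\kappa N^{3+2\alpha-3s}.\tag{11}$$
Theorem 15(b) and $\nu_0(r>t)\le Ct^{-\alpha}$ give
$$\|S^*g_n\|_{L^4(\nu_0)}\le Cn^{-1-\alpha/4}\|g_n\|_{L^4},\qquad\|S^*g_n\|_\infty\le Cn^{-1}\|g_n\|_\infty .$$
The dyadic sums are dominated by $n\asymp N$, so
$$\|m_\lambda\|_{L^4(\nu_0)}\le CN^{1+3\alpha/4-s},\qquad\|m_\lambda\|_\infty\le CN^{1+\alpha-s}\log N,\qquad Q\le CN^{2+\alpha-2s}.$$
By (11), $\sup X\le C(\beta_c/\beta)N^{s-1}\log^2N\to0$. Hence (8) gives
$$\|D\|_{\mathcal M}\le C\kappa\sqrt Q\,\|m_\lambda\|^2_{L^4(\nu_0)}\le C\beta_c/\beta\to0 .$$

Step 3: assume (G). Eventually $\kappa\le\lambda^2\ell^9$. By Theorem 7 we can choose $N=c_0\ell^{3/2}$ so that $\mu_{2n}\ge\sqrt\lambda$ for $n\le N$.

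The blocks with $n\le N$ contribute at most $C\lambda^{-1/2}$ to $|m_\lambda|$. By Theorem 15(b) with $j=1$, the other blocks contribute at most $C\lambda^{-1}(1+r)N^{-2-s}\log N$. Therefore
$$\sqrt\kappa\,|m_\lambda|\le o(1)+C(1+r)(\beta_c/\beta)^{1/2}\log\ell=o(1)\,(1+r).$$
So eventually $X\le1+r^2/(4\sigma^2)$, and the region $r^2>8\sigma^2\ell$ contributes at most $C\lambda^2$ to the integral in (8).

Step 4: where $r^2\le8\sigma^2\ell$, Theorem 15(a) bounds the contribution of the blocks $n>N$ by $C\lambda^{-1}e^{-cN/(1+r)}\le C\lambda^{c'-1}$. Thus $X\le\lambda^c$ there, for some $c>0$. Since $\int X\,d\nu_0\le\kappa Q$ and $Q\le\|f\|^2/\lambda$, (8) gives
$$\|D\|_{\mathcal M}^2\le CQ(\lambda^c\kappa Q+\lambda^2)\le C(\lambda^c\ell^9+\lambda)\to0 .\qquad\square$$

### 5.3 Below the critical temperature

**Definition 17.** A function $\Delta\in C^1$ is *attainable* if, along a subsequence of the schedule, there are trigonometric polynomials $G$ with the following properties.

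(i) $\|KG\|_\infty+\lambda\|G\|_\infty\to0$ and $\limsup([KG]_s+\lambda[G]_s)\le\frac12$.

(ii) For each fixed trigonometric polynomial $g_0$, put
$$m=S^*(g_0+G),\qquad\Gamma=m\,(e^{\kappa m^2/2}-1)\,\nu_0 .$$
Then $\|\Gamma\|_{\mathcal M}$ and the Lipschitz constant of $S\Gamma$ stay bounded, and $S\Gamma\to\Delta$ weakly in $L^2(P)$.

**Theorem 18.** *Let $\mathcal A$ be a set of attainable functions. For generic $f\in\mathcal C_s$ and every $\Delta$ in the $L^2$-closure of $\mathcal A$, learning tends to $R(f-\Delta)$ along a subsequence.*

*Proof.* Step 1: fix $\Delta\in\mathcal A$ and $j\ge1$. Let $U_j$ be the set of $f\in\mathcal C_s$ such that, at some index of the schedule beyond $j$,
$$\|Kg^*-f+\Delta\|<1/j,\qquad q(m^*)<1+1/j .$$
This set is open by Theorem 5.

Step 2: the functions $f_1=\Delta+Kg_0$, with $g_0$ a trigonometric polynomial, $\|f_1\|_\infty<1$ and $[f_1]_s<1$, are dense in $\mathcal C_s$. Fix one. Put $g=g_0+G$ and
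$$f=\lambda g+q(m)^{-1}(Kg+S\Gamma).$$
This is (3), so $g^*=g$ for the target $f$.

For every $t>0$ we have $0\le q(m)-1\le e^{\kappa t^2/2}-1+\|\Gamma\|_{\mathcal M}/t$. Hence $q(m)\to1$. By compactness, $S\Gamma\to\Delta$ in $C^s$. Therefore $f=f_1+e+o(1)$ in $C^s$, where $e=\lambda G+KG/q(m)$.

By (i), $\|e\|_\infty\to0$ and $\limsup[e]_s\le\frac12$. At distances below $\varepsilon$, the Hölder quotients of $f_1$ are $O(\varepsilon^{1-s})$. At larger distances, those of $e$ tend to zero. Hence
$$\limsup\,[f]_s\le\max\{[f_1]_s,\tfrac12\}<1 .$$
Also $f\to f_1$ and $Kg-f+\Delta\to0$ uniformly. So eventually $f\in U_j$, and $U_j$ is dense.

Step 3: intersect over $j$ and over a countable $L^2$-dense subset of $\mathcal A$. For $f$ in the intersection and $\Delta$ in the closure, a diagonal subsequence has $Kg^*\to f-\Delta$ and $q(m^*)\to1$. Then $m^*=RKg^*\to R(f-\Delta)$ and $d\nu^*/d\nu_0\to1$, both locally uniformly. □

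In the next two proofs, $(\eta_k)_{k\ge1}$ is a finitely supported complex sequence, and
$$u_1=\tilde h_n\cos n\phi,\qquad u_2=\operatorname{Re}\sum_k\eta_k\tilde h_{2n+k}e^{i(2n+k)\phi}.$$
Each $u_i$ is the image under $S^*$ of a trigonometric polynomial with a bounded number of terms, frequencies of order $n$ and coefficients $O(n)$. Constants may depend on $\eta$ and $g_0$.

**Theorem 19.** *Assume $(\mathrm T_\alpha)$. If $\liminf\beta/\beta_c<\infty$, a nonzero multiple of $\cos\theta$ is attainable. If $\liminf\beta/\beta_c=0$, every trigonometric polynomial of mean zero is attainable.*

*Proof.* Step 1: fix $t>0$ and $0<L<\limsup\beta_c/\beta$. Pass to a subsequence with $\beta_c/\beta>L$. Define $n$, $A$ and $G$ by
$$n=\big\lfloor(L/\kappa)^{1/(3+2\alpha-3s)}\big\rfloor,\qquad A=t(n^\alpha/\kappa)^{1/3},\qquad S^*G=A(u_1+u_2).$$
Then $n\to\infty$, and $n\le N$ by (11). So
$$[KG]_s+\lambda[G]_s\le C_\eta An^{s-1-\alpha}\le C'_\eta\,tL^{-1/3},$$
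with constants independent of $t$ and $L$. The corresponding uniform norms are $O(n^{-s})$. Thus (i) holds when $tL^{-1/3}$ is small enough.

Step 2: since $\kappa A^2=O(n^{s-1})\to0$, we have $\Gamma=(1+o(1))\frac\kappa2m^3\nu_0$ uniformly. Hence
$$|\Gamma|\le C\big(\kappa+n^\alpha e^{-cn/(1+r)}\big)\nu_0 .$$
The measure on the right is rotation invariant, and its mass is bounded by (10). Since $\|\partial_\theta\varphi_z\|_{L^1}\le C$, the Lipschitz constant of $S\Gamma$ is bounded. As $\kappa^{1/3}S^*g_0\to0$ uniformly, $\Gamma$ differs from $\frac12t^3n^\alpha(u_1+u_2)^3\nu_0$ by a measure of mass $o(1)$.

Step 3: in $(u_1+u_2)^3$, only the term $3u_1^2u_2$ contains bounded frequencies in $\phi$. So the mean of $S\Gamma$ tends to zero, and for fixed $k\ge1$ its $k$th Fourier coefficient is
$$\tfrac3{16}\,t^3\eta_k\;n^\alpha\!\int\tilde h_n^2\,\tilde h_{2n+k}\,h_k\,d\nu_0+o(1).$$
Substitute $z=n\zeta$. The density of $n^\alpha\nu_0$ in $\zeta$ tends to $c|\zeta|^{-3-\alpha}$. By Theorem 15(a), its product with the integrand is at most $C(1+|\zeta|)^{-3-\alpha}$. On $|b|<r$ we have $h_k\to\frac2{\pi k}\sin k\omega$. Also
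$$\sin^2(n\omega)\sin((2n+k)\omega)=-\tfrac14\sin k\omega+\tfrac12\sin((2n+k)\omega)-\tfrac14\sin((4n+k)\omega).$$
Theorem 15(d) and the Riemann–Lebesgue lemma now give
$$n^\alpha\!\int\tilde h_n^2\tilde h_{2n+k}h_k\,d\nu_0\to-\frac c{2\pi k}\int_{|b|<r}\sin^2(k\omega)\,H(1/y)^2H(2/y)\,\frac{d\zeta}{|\zeta|^{3+\alpha}}<0 .$$
So $S\Gamma$ tends weakly to the real mean-zero polynomial with coefficients $-c_kt^3\eta_k$, where $c_k>0$.

For the first claim take $\eta_k=\mathbf 1_{k=1}$ and $t$ small. For the second take $t=1$, choose $\eta$, and then take $L$ large. □

**Theorem 20.** *Assume (G) and $\liminf\beta/\beta_c=0$. The $L^2$-closure of the attainable functions contains every odd function in $L^2(P)$.*

*Proof.* Step 1: pass to a subsequence with $\beta/\beta_c\to0$. Eventually $\lambda\beta\le1$, so $\log(1/\kappa)\le2\ell$. Put $n=\lceil C_1\log^{3/2}(1/\kappa)\rceil$ with $C_1$ large.

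The function $y/H(1/y)$ on $(0,\infty)$ has a minimum $a_*>0$. It is attained at a single point $y_*$, because $\tanh x=x/2$ has a single positive root. For $0<a\le2a_*$ define $G$ by
$$S^*G=m_1+m_2,\qquad m_1=\frac{an}{\sigma\sqrt\kappa}\,u_1,\qquad m_2=\frac\sigma{n\sqrt\kappa}\,u_2 .$$
Then
$$\lambda\|G\|_{C^s}\le C\sqrt{\lambda\beta}\,n^{2+s}\le C(\beta/\beta_c)^{1/2}\to0,\qquad\|KG\|_{C^s}\le Cn^3\kappa^{-1/2}e^{-cn^{2/3}}\to0 .$$
This is (i). Since $n\sqrt\kappa\to0$, we have uniformly in $z$
$$\tfrac\kappa2m^2=\tfrac\kappa2m_1^2+a\,u_1u_2+o(1),\qquad u_1u_2=O(1).\tag{12}$$
Put $\Gamma_1=m_1(e^{\kappa m_1^2/2}-1)\nu_0$. The upper bounds on $\Gamma$ below apply to $\Gamma_1$ as well.

Step 2: on $|z|\le\varepsilon_0n$, with $\varepsilon_0$ small, Theorem 15(a) gives $\kappa m_1^2\le(1+r)^2/(4\sigma^2)$. So $e^{\kappa m^2/2}\le Ce^{r^2/(4\sigma^2)}$ there. Using $e^x-1\le xe^x$, and (10) for a wider Gaussian,
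$$\int_{|z|\le\varepsilon_0n}(1+r)\,d|\Gamma|\le C\kappa+Cn^3\kappa^{-1/2}e^{-cn^{2/3}}\to0 .$$

Step 3: since $\log(1/\kappa)=o(n^2)$, the Lebesgue density of $|\Gamma|$ is at most
$$\exp\Big(\frac{n^2}{2\sigma^2}\big(\Lambda+o(1)\big)\Big),\qquad\Lambda=a^2u_1^2-\frac{|z|^2}{n^2}.$$
For $|z|\ge3a_*n$ we have $\Lambda\le-|z|^2/(2n^2)$, so this region is negligible. For $\varepsilon_0n\le|z|\le3a_*n$, Theorem 15(d) gives
$$\Lambda=a^2H(1/y)^2\sin^2(n\omega)\cos^2(n\phi)-|z|^2/n^2+o(1).$$
Here $a_*H(1/y)\le y\le|z|/n$, and both inequalities are equalities only at $b=0$, $r=ny_*$. For small $\varepsilon$ put
$$T_\varepsilon=\big\{|r/n-y_*|\le\varepsilon,\ |b|\le\varepsilon n,\ |\sin n\omega|\ge1-\varepsilon,\ |\cos n\phi|\ge1-\varepsilon\big\}.$$

For fixed $a<a_*$ these bounds give $\|\Gamma_1\|_{\mathcal M}\to0$. For fixed $a>a_*$ and small $\varepsilon$, the density of $|\Gamma_1|$ exceeds $e^{cn^2}$ on $T_\varepsilon$, so $\|\Gamma_1\|_{\mathcal M}\to\infty$. This mass is continuous and increasing in $a$. Choose $a$ so that it equals $1$. Then $a\to a_*$.

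By compactness, eventually $\Lambda\le-c(\varepsilon)$ on the middle region outside $T_\varepsilon$. Therefore
$$\int_{T_\varepsilon^c}(1+r)\,d(|\Gamma|+|\Gamma_1|)\to0.\tag{13}$$
This persists if $\varepsilon\to0$ slowly enough. Call the resulting sets $T$.

Step 4: uniformly on $T$ we have $\omega\to\pi/2$, $e^{2in\omega}\to-1$, $e^{2in\phi}\to1$ and $a|u_1|\to y_*$. By Theorem 15(d), $a\,u_1u_2=\operatorname{sgn}(m_1)\Theta(\phi)+o(1)$, where
$$\Theta(\phi)=-y_*H(2/y_*)\operatorname{Re}\sum_k\eta_k\sin(k\pi/2)\,e^{ik\phi}.$$
Every odd real trigonometric polynomial has this form. On $T$ we also have $m/m_1\to1$ and $\kappa m_1^2\to\infty$. So (12) gives
$$\Gamma=(1+o(1))\,e^{\operatorname{sgn}(m_1)\Theta(\phi)}\,\Gamma_1\quad\text{on }T .$$
In particular, $\|\Gamma\|_{\mathcal M}$ is bounded.

Step 5: rotation by $\pi/n$ preserves $T$ and $|\Gamma_1|$, and it reverses the sign of $m_1$. Averaging over rotations by multiples of $2\pi/n$, and using (13) and Theorem 15(a),
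$$\|(S\Gamma)'\|_\infty\le o(1)+C\sup_{z\in T}\big(\|\partial_\theta\varphi_z\|_{L^1}+n^{-1}\|\partial^2_\theta\varphi_z\|_{L^1}\big)\le C .$$
By the same symmetry, the $\phi$-marginals of the positive and negative parts of $\mathbf 1_T\Gamma_1$ each tend weakly to half the uniform law. On $T$, $\varphi_z-\operatorname{sgn}\cos(\cdot-\phi)\to0$ in $L^2$. Hence $S\Gamma$ tends to
$$\Delta(\theta)=\int_0^{2\pi}\operatorname{sgn}\cos(\theta-\phi)\,\sinh\Theta(\phi)\,\frac{d\phi}{2\pi}.$$
This function is odd, and $\Delta'(\theta)=\frac2\pi\sinh\Theta(\theta+\pi/2)$. As $\Theta$ varies, these derivatives are uniformly dense among odd continuous functions. So the functions $\Delta$ are dense among odd functions in $L^2$. □

### 5.4 The thresholds

**Theorem 21.** *Let $d=1$ and $0<s<1$, assume $(\mathrm T_\alpha)$, and fix a schedule.*

*(a) Learning tends to $Rf$ for every $f\in C^s$ if and only if $\beta/\beta_c\to\infty$.*

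*(b) If $\liminf\beta/\beta_c=0$, then for generic $f\in\mathcal C_s$ and every $h\in L^2(P)$ with the same mean as $f$, learning tends to $Rh$ along a subsequence.*

*At fixed $\beta$, convergence to $Rf$ holds throughout each Hölder class of exponent above $\min\{1,(1+\alpha)/3\}$. It fails for some target in each class of exponent below this value.*

*Proof.* Parts (a) and (b) follow from Theorems 16, 18 and 19 and the injectivity of $R$. At fixed $\beta$, the condition in (a) reads $s>(1+\alpha)/3$. Exponents above $1$ are covered by Theorems 12(a) and 13. □

**Theorem 22.** *Let $d=1$ and $0<s<1$, assume (G), and fix a schedule.*

*(a) If $\beta/(\beta_c\log^2\ell)\to\infty$, learning tends to $Rf$ for every $f\in C^s$.*

*(b) If $\liminf\beta/\beta_c=0$, in particular if $\beta$ is fixed, then for generic $f\in\mathcal C_s$ and every odd $h\in L^2(P)$, learning tends to $R(f+h)$ along a subsequence.*

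*For Hölder exponents above $2$, learning tends to $Rf$ along every schedule.*

*Proof.* Combine Theorems 16, 18 and 20. The last claim follows from Theorems 12(a) and 13. □

## Chapter 6. A jump is erased

Here $d\ge2$ and $(\mathrm T_\alpha)$ holds. We give explicit targets for which the limit exists and differs from $Rf$. The jump is carried by neurons that leave every bounded set inside a shrinking cone.

**Definition 23.** Write $x=(x_1,x')$, $w=(w_1,w')$ and $\varsigma(x)=\operatorname{sgn}x_1$. For $0<\varepsilon\le\frac12$ and $\tau>0$ put
$$\eta_\varepsilon=\frac{\varsigma\,\mathbf 1_{|x_1|\le\varepsilon}}{P(|x_1|\le\varepsilon)},\qquad u_\varepsilon=S^*\eta_\varepsilon,\qquad T(\tau)=\{|w_1|\ge1/\tau,\ |w'|+|b|\le\tau|w_1|\}.$$
Then $\|\eta_\varepsilon\|_{L^1}=\langle\eta_\varepsilon,\varsigma\rangle=1$, $|u_\varepsilon|\le1$, and $\|\eta_\varepsilon\|^2=\|\eta_\varepsilon\|_\infty\le C/\varepsilon$.

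**Theorem 24.** *For small $\tau$, $\nu_0(T(\tau))\asymp\tau^{d+1+\alpha}$, and $\|\varphi_z-\operatorname{sgn}(w_1)\varsigma\|_{L^1}\le C\tau$ on $T(\tau)$. For $0<t\le\frac12$,*
$$\int|u_\varepsilon|\,d\nu_0\le C\varepsilon,\qquad\{|u_\varepsilon|>t\}\subset T(C\varepsilon t^{-4}).$$

*Proof.* Step 1: the mass of the cone is comparable to $\int_{1/\tau}^\infty(\tau v)^{d+1}v^{-d-2-\alpha}dv$. On the cone, if $|x_1|\ge2\tau$, then $w\cdot x-b$ has the sign of $w_1x_1$ and modulus at least $|x_1|/(2\tau)$. Since $x_1$ has a bounded density, the $L^1$ bound follows.

Step 2: put $Y=w'\cdot x'-b$, and condition $P$ on $|x_1|\le\varepsilon$. By reflection in $x_1$,
$$u_\varepsilon=\tfrac12\,\mathbb E\big[\tanh(Y+w_1|x_1|)-\tanh(Y-w_1|x_1|)\big].$$
With $v=\varepsilon|w_1|$ this gives $|u_\varepsilon|\le v$ and $\int|u_\varepsilon|\,db\le2v$. The density of $\nu_0$ is at most $C(1+r)^{-d-2-\alpha}$, so $\int|u_\varepsilon|\,d\nu_0\le C\varepsilon$.

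Step 3: suppose $|u_\varepsilon|>t$, so that $v>t$. Half the bracket has modulus at most $\min\{1,e^{-2(|Y|-v)}\}$. Hence, with $h=v+\log(2/t)\le2v/t^2$, we have $\mathbb P(|Y|\le h)\ge t/2$. Since $d\ge2$, also $\mathbb P(|Y|\le h)\le C\sqrt{h/|w'|}$. Thus $|w'|\le Cv/t^4$ and $|b|\le|w'|+h$. □

**Theorem 25.** *Let $d\ge2$, assume $(\mathrm T_\alpha)$ and fix $\beta>0$. Let $f=f_0+A\operatorname{sgn}(x_1)$ with $f_0\in\mathcal B$ and $A\ne0$. As $\lambda\to0$, we have $F^*\to f$ and $\mathrm{KL}(\nu^*\|\nu_0)\to0$, but learning tends to $Rf_0\ne Rf$.*

*Proof.* The first two claims follow from (1) and $\mathcal F^*\to0$. By reflection assume $A>0$. Put
$$\delta=\sqrt\kappa,\qquad L=\log(1/\delta),\qquad y=\sqrt{2(d+\alpha)L}.$$

Step 1 (a competitor). Let $\rho_0$ be the law given by Theorem 12(b) for $f_0$. Put $T^+=T(\delta/L)\cap\{w_1>0\}$. Let $\rho_1=\rho_{\nu,u}$ with $\nu=\nu_0(\cdot\mid T^+)$ and $u\equiv y/\delta$. Take
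$$\rho=(1-p)\rho_0+p\rho_1,\qquad p=A\delta/y .$$
By Theorem 24, $\|F_\rho-f\|^2\le C(p^2+\delta/L)=o(\delta)$. By (F5) applied to $\mathbf 1_{T^+}$, $\rho_0(z\in T^+)=o(\delta)$.

For $v_0,v_1\ge0$,
$$(v_0+v_1)\log(v_0+v_1)\le v_0\log v_0+v_1\log v_1+v_1+v_0\mathbf 1_{v_1>0}.$$
Apply this to the densities of $(1-p)\rho_0$ and $p\rho_1$ with respect to $\mu_U$. We obtain
$$\mathrm{KL}(\rho\|\mu_U)\le p\Big(\frac{y^2}2+\log\frac p{\nu_0(T^+)}\Big)+o(\delta)=p\big(y^2+O(\log L)\big)+o(\delta).$$
Hence
$$\mathcal F^*\le\beta\delta\,(Ay+o(1)).\tag{14}$$
Since $\mathrm{KL}(\nu^*\|\nu_0)=\kappa E/2-\log q(m^*)\ge0$, (1) and (7) now give
$$E\le C\sqrt L/\delta,\qquad\|F^*-f\|^2+\log q(m^*)\le C\delta\sqrt L,\qquad\|D\|_{\mathcal M}\le C\sqrt L.\tag{15}$$

Step 2 (an almost optimal dual variable). Put $\varepsilon=\delta L^2$ and $T=T(C\delta L^{18})$, so that $|u_\varepsilon|\le L^{-4}$ off $T$. With $C_2$ large, put
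$$\tilde y^2=y^2-C_2\log L,\qquad\tilde g=\tilde y\,\eta_\varepsilon/\delta,\qquad\tilde m=S^*\tilde g .$$
Then $\tilde y=y-o(1)$ and $\kappa\tilde m^2=\tilde y^2u_\varepsilon^2$. In particular, $\kappa\tilde m^2\le1$ off $T$. By Theorem 24,
$$\int_{T^c}\kappa\tilde m^2d\nu_0\le CL^{-3}\varepsilon=o(\delta),\qquad\int_Te^{\kappa\tilde m^2/2}d\nu_0\le e^{\tilde y^2/2}\nu_0(T)=o(\delta).$$
So $\log q(\tilde m)=o(\delta)$. Also $\lambda^2\|\tilde g\|^2\le C\delta/L$.

Apply (2) to the target $f_0$ and to $-\tilde g$. With Theorem 12(b) it gives $\lambda\langle f_0,\tilde g\rangle\ge-o(\delta)$. For the target $f$ we therefore have $\lambda\mathcal J(\tilde g)\ge\beta\delta(Ay-o(1))$. By (2) and (14),
$$\kappa\|m^*-\tilde m\|^2_{L^2(\nu^*)}+\mathrm{KL}(\nu^*\|\nu[\tilde m])=o(\delta).\tag{16}$$

Step 3 (no defect off the cone). Apply (F5) to $\nu^*$, $\nu[\tilde m]$ and the function $\kappa\tilde m^2\mathbf 1_{T^c}\le1$. This gives $\int_{T^c}\kappa\tilde m^2d\nu^*=o(\delta)$. By (16), $\delta\int_{T^c}m^{*2}d\nu^*\to0$.

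The density $W=d\nu^*/d\nu_0$ satisfies
$$|W-1|\le W(1-e^{-\kappa m^{*2}/2})+1-1/q(m^*)\le\delta|m^*|W+\log q(m^*).$$
With (15), we get
$$|D|(T^c)\le\delta\int_{T^c}m^{*2}d\nu^*+\sqrt E\,\log q(m^*)\to0 .$$

Step 4 (the defect on the cone). Put $A'=\int_T\operatorname{sgn}(w_1)\,dD$. By Theorem 24 and (15), the function $S(\mathbf 1_TD)-A'\varsigma$ has $L^1$ norm at most $C\delta L^{19}$ and uniform norm at most $C\sqrt L$. Hence $SD-A'\varsigma\to0$ in $L^2$.

To identify $A'$, pair $f=(f-F^*)+Kg^*+SD$ with $\eta_{\varepsilon'}$, where $\varepsilon'=\delta L^{20}$. Since $f_0$ is continuous, the left side tends to $A$. The three terms on the right behave as follows.

- The first has modulus at most $C(\delta\sqrt L/\varepsilon')^{1/2}\to0$.
- The second equals $\int u_{\varepsilon'}m^*d\nu_0$. Theorem 24 with $t=L^{-21}$ gives $\int u_{\varepsilon'}^2d\nu_0\le C\delta/L$. So its square is at most $CE\delta/L\to0$.
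- The third equals $A'+O(\delta L^{19}/\varepsilon')+O(|D|(T^c))=A'+o(1)$.

Thus $A'\to A$ and $SD\to A\varsigma$. By (6), $m^*\to Rf_0$ locally uniformly. Since $q(m^*)\to1$, the coefficient measures converge on bounded sets too. Finally, $Rf_0\ne Rf$ because $R$ is injective. □

## Chapter 7. Classical material

The proofs use the following standard results.

**(F1) Funk–Hecke formula [18].** Let $\mathsf C_k$ be the zonal polynomial of degree $k$ on $S^d$ with $\mathsf C_k(1)=1$. For a spherical harmonic $Y$ of degree $k$, a bounded function $u$ and $v\in S^d$,
$$\int u(v\cdot x)Y(x)\,dP=Y(v)\int u(x_1)\mathsf C_k(x_1)\,dP .$$
For $u(t)=e^{i\xi t}$, $\xi>0$, the last integral is $c_d\,i^k\xi^{-\tau}J_{k+\tau}(\xi)$, where $\tau=(d-1)/2$ and $c_d>0$.

**(F2) Debye's asymptotics [19].** As $\mu\to\infty$, $\int_{2\mu}^{3\mu}J_\mu(t)^2dt\to\pi^{-1}\int_2^3(t^2-1)^{-1/2}dt$.

**(F3) Bernstein's theorem [20].** Suppose a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then on $[-1,1]$ it is within $C_\varrho M\varrho^{-k}$ of a polynomial of degree less than $k$.

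**(F4) Trigonometric approximation [20, 21].** A smooth periodic $u$ is within $C_jn^{-j}\|u^{(j)}\|_{L^1}$, in $L^1$, of a trigonometric polynomial of degree less than $n$ (Jackson). The $n$th Fourier partial sum operator has norm $O(1)$ on $L^4$ and $O(\log(2n))$ on $L^\infty$. Every $f\in C^s$, $0<s<1$, is a sum of polynomials $f_n$, $n=1,2,4,\dots$, with $\|f_n\|_\infty\le Cn^{-s}$. Here $f_1$ has degree at most $2$, and $f_n$ has spectrum in $n/2\le|k|\le2n$ for $n\ge2$.

**(F5) Entropy inequalities.** For probability measures $\nu,\nu'$ and a bounded function $u$,
$$\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\mathrm{KL}(\nu\|\nu'),\qquad\int u\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^ud\nu' .$$
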